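\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\da}{\partial^{[\alpha]}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large \sc Sharp large and moderate deviations\\[2mm]
for recursive kernel estimators\\[2mm]
of a density and its derivatives on arbitrary sets}
\vspace{1cm}

{\bf Abstract:}\ \parbox[t]{11cm}{\small
We compute, up to a factor $1+o(1)$, the probability that the error of the recursive kernel estimator of a multivariate density, or of one of its derivatives, exceeds a given level somewhere on a set. One formula covers large deviations, moderate deviations, and the levels at which the event ceases to be rare. No regularity of the set is required. We also prove the uniform large and moderate deviations principles on unbounded sets without any moment assumption.}
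\end{center}
\vspace{0.5cm}

\noindent{\bf Key words and phrases:}\\
Recursive kernel estimation; Sharp large and moderate deviations; Maximal deviation

\section{Introduction}

Consider independent observations $X_1,X_2,\ldots$ with a common density $f$ on $\R^d$, a kernel $K$, and positive bandwidths $h_n\to0$. For a multi-index $[\alpha]$ of length $r=|\alpha|\ge0$, the derivative $\da f$ is estimated by
\[
\da f_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i^{d+r}}\,\da K\Big(\frac{x-X_i}{h_i}\Big).
\]
The case $r=0$ is the recursive density estimator of Wolverton and Wagner (1969) and Yamato (1971). Given levels $\delta_n>0$ and a non-empty set $U\subset\R^d$, we study
\[
P_n(U)=\PP\Big[\sup_{x\in U}\big|\da f_n(x)-\da f(x)\big|\ge\delta_n\Big].
\]

For the Rosenblatt estimator, in which every $h_i$ is replaced by $h_n$, large and moderate deviations principles (LDP and MDP) go back to Louani (1998), Gao (2003), who treats the supremum over $\R^d$, and Mokkadem, Pelletier and Worms (2005). The recursive case is due to Mokkadem, Pelletier and Thiam (2006). They take $\delta_n=\delta/v_n$, with $v_n\equiv1$ or $v_n\to\infty$, and assume that the speed $s_n=v_n^{-2}\sum_{i\le n}h_i^{d+2r}$ is of larger order than $\log(1/h_n)$. For bounded $U$, they show that $s_n^{-1}\log P_n(U)$ has an explicit limit $-\tilde g_U(\delta)$. For unbounded $U$, when $f$ has a moment of order $\xi>0$ and further decay conditions hold, their Theorem 5 gives
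\begin{equation}\label{old}
-\tilde g_U(\delta)\le\liminf_{n\to\infty}\frac{\log P_n(U)}{s_n}\le\limsup_{n\to\infty}\frac{\log P_n(U)}{s_n}\le-\frac{\xi}{\xi+d}\,\tilde g_U(\delta).
\end{equation}
Slaoui (2013) extends these results to estimators defined by stochastic approximation, with the same gap between the bounds.\\

Less is known about the probabilities themselves. For the Rosenblatt estimator, Joutard (2006) obtains sharp large deviations at one point, and Bickel and Rosenblatt (1973) find the limit law of the maximal deviation on an interval. Tails of maxima have been studied for related fields. Rabinowitz and Siegmund (1997) approximate them for a smoothed homogeneous Poisson process through the mean number of local maxima. Chan (2009) treats Poisson moving sums on Jordan measurable sets. Chan and Lai (2006) and Nardi, Siegmund and Yakir (2008) consider approximately Gaussian fields, and Aza\"{\i}s and Wschebor (2011) consider Gaussian fields on fractal sets. We know of no equivalent for the uniform large deviations probability of a kernel density estimator, recursive or not.\\

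We begin with a pointwise equivalent. Next we close the gap in \eqref{old}: the lower bound is the limit for every uniformly continuous density, with no moment or decay condition.\\

Our main objective is to remove the logarithm. For kernels such that $\da K$ has a square integrable gradient, we prove that
\begin{equation}\label{new}
P_n(U)\sim1-e^{-\lambda_n(U)},\qquad
\lambda_n(U)=\sum_{\e}\int_{\R^d}\sup_{y\in U}\Big\{p_n^\e(y)\,\gamma\big(A_n^\e(y);x-y\big)\Big\}\,dx .
\end{equation}
Here $\e$ is the sign of the deviation, $p_n^\e(y)$ is the pointwise equivalent, and $\gamma(A_n^\e(y);\cdot)$ is an explicit Gaussian density. Formula \eqref{new} holds on every set on which $f$ is bounded away from zero. The levels may be anywhere above the pointwise standard deviation and the bias, up to the order $h_n^{-r}$, and no comparison of the speed with $\log(1/h_n)$ is needed. The formula extends to unbounded sets when the speed is at least of order $\log n$.\\

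The proof relies on known devices. These are exponential tilting with a local limit theorem (Bahadur and Rao (1960), Chaganty and Sethuraman (1993)), local likelihood ratio fields (Nardi, Siegmund and Yakir (2008)), the blocks of Pickands (1969), and the averaging of two tilts to bound joint exceedances (Chan (2009)). What we add are estimates that are uniform in the set and in the level, for a non-stationary field whose summands have different scales.

\section{Assumptions and Results}

\subsection{Pointwise sharp deviations}

We write
\[
G=\da K,\qquad \rho_i=\rho_{n,i}=\frac{h_n}{h_i},\qquad t_n=h_n^r\delta_n,\qquad b_n=nh_n^dt_n^2=nh_n^{d+2r}\delta_n^2,
\]
and we work under the following conditions.
\begin{description}
\item (A1) $K$ is integrable and $r$ times differentiable, $\int K=1$, and $G$ is integrable and H\"older continuous of some order $\beta\in\,]0,1]$.
\item (A2) $h_n\to0$, and there is $C$ such that $h_n\le Ch_i$ for $i\le n$, and $h_i\le Ch_n$ for $n/2\le i\le n$.
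\item (A3) $f$ is uniformly continuous, and $\da f$ exists and is continuous.
\item (A4) $(t_n)$ has a finite limit $t_\infty\ge0$, and $b_n\to\infty$.
\item (A5) $\sup_{x\in U}|\E\,\da f_n(x)-\da f(x)|=o(\delta_n)$.
\end{description}

\paragraph{Remark}
Condition (A2) is satisfied by regularly varying sequences of negative exponent, and by all sequences decreasing to zero with $h_n=O(h_{2n})$. The condition $b_n\to\infty$ says that $\delta_n$ dominates the pointwise standard deviation. When $r=0$ and $\delta_n$ is constant, (A5) follows from (A1)--(A3). Both $f$ and $G$ are bounded and vanish at infinity, since they are integrable and uniformly continuous. Fourier transformation shows that $G\not\equiv0$, and that $\int G=0$ if $r\ge1$. Thus $G$ always takes positive values.\\

Let $\chi(w)=e^w-1-w$ and
\[
\psi_n(\theta)=\frac1n\sum_{i=1}^n\rho_i^{-d}\int_{\R^d}\chi\big(\theta\rho_i^{d+r}G(z)\big)dz .
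\]
The set of relevant signs is $\mathcal E=\{+\}$ if $G\ge0$ and $t_\infty>0$, and $\mathcal E=\{+,-\}$ otherwise. In the first case, negative deviations will turn out to be negligible. For $\e\in\mathcal E$ and $f(x)>0$, let $\theta=\theta_n^\e(x)$ solve
\[
f(x)\psi_n'(\theta)=\e t_n .
\]
By Lemma \ref{cum} below, there is a unique solution for large $n$. With this $\theta$, put
\begin{align*}
J_n^\e(x)&=\sup_{u\in\R}\Big\{\e u\delta_n-\log\E\exp\big[u\big(\da f_n(x)-\da f(x)\big)\big]\Big\},\\
p_n^\e(x)&=\frac{\exp(-J_n^\e(x))}{|\theta|\sqrt{2\pi nh_n^df(x)\psi_n''(\theta)}} .
\end{align*}

\begin{theo}\label{point}\textbf{(Pointwise sharp deviations)}\\
Assume (A1)--(A5) with $U=\{x\}$ and $f(x)>0$. For $\e\in\mathcal E$,
\[
\PP\big[\e\big(\da f_n(x)-\da f(x)\big)\ge\delta_n\big]\sim p_n^\e(x).
\]
\end{theo}

\subsection{Uniform LDP and MDP without moment assumptions}

Set $F_U=\sup_Uf$ and $U_\eta=\{x\in U;\ f(x)\ge\eta\}$.

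\begin{theo}\label{logth}\textbf{(Uniform deviations on an arbitrary set)}\\
Assume (A1)--(A5) and $\log n=o(b_n)$. If $F_U>0$, then
\[
\log P_n(U)\sim-nh_n^d\,\min_{\e=\pm}\ \sup_{\theta\in\R}\big\{\e\theta t_n-F_U\psi_n(\theta)\big\},
\]
and the right-hand side is of exact order $b_n$. If $F_U=0$, then $b_n^{-1}\log P_n(U)\to-\infty$.
\end{theo}

When $(h_n)$ varies regularly with exponent $-a<0$, we have $\rho_{n,\lceil sn\rceil}\to s^a$. By dominated convergence, $\psi_n$ then tends locally uniformly, with its derivatives, to
\[
\psi(\theta)=\int_0^1\!\!\int_{\R^d}s^{-ad}\chi\big(\theta s^{a(d+r)}G(z)\big)dz\,ds,
\qquad\mbox{and}\qquad \psi''(0)=\frac{\int G^2}{1+a(d+2r)} .
\]
Theorem \ref{logth} therefore takes the following form.

\begin{cor}\label{rv}
In Theorem \ref{logth}, let $F_U>0$ and let $(h_n)$ vary regularly with exponent $-a<0$. Then
\begin{align*}
\frac{\log P_n(U)}{nh_n^d}&\longrightarrow-\min_{\e=\pm}\ \sup_{\theta\in\R}\{\e\theta t_\infty-F_U\psi(\theta)\}&&\mbox{if }t_\infty>0,\\
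\frac{\log P_n(U)}{b_n}&\longrightarrow-\frac{1+a(d+2r)}{2F_U\int G^2}&&\mbox{if }t_\infty=0.
\end{align*}
\end{cor}

\paragraph{Comment}
The hypotheses under which \eqref{old} was obtained imply (A1)--(A5) and $\log n=o(b_n)$. Since $\sum_{i\le n}h_i^{d+2r}\sim nh_n^{d+2r}/(1-a(d+2r))$ in that setting, Corollary \ref{rv} gives $s_n^{-1}\log P_n(U)\to-\tilde g_U(\delta)$. So the factor $\xi/(\xi+d)$ disappears, and Assumptions (H8)i), (H9)ii) and (H11) of Mokkadem, Pelletier and Thiam (2006) can be dropped. The corollary also shows where the quadratic behaviour they found for derivatives ends: at levels of order $h_n^{-r}$.

\subsection{Uniform sharp deviations}

Exact equivalents require one more condition.
\begin{description}
\item (A6) The weak gradient $\nabla G$ is square integrable.
\end{description}
For $r=0$, this allows the triangular, Epanechnikov and Gaussian kernels. With $\theta=\theta_n^\e(x)$ in the second formula, define
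\begin{align*}
M_n(\theta)&=\frac1n\sum_{i=1}^n\rho_i^{d+2r+2}\int_{\R^d}\nabla G(z)\nabla G(z)^Te^{\theta\rho_i^{d+r}G(z)}dz,\\
A_n^\e(x)&=nh_n^{d-2}\theta^2f(x)M_n(\theta).
\end{align*}
These matrices are positive definite, because $G$ cannot be constant along a direction. Let $\gamma(A;z)=(2\pi)^{-d/2}(\det A)^{1/2}e^{-z^TAz/2}$ and, for $V\subset U$ with $\inf_Vf>0$,
\[
\lambda_n^\e(V)=\int_{\R^d}\sup_{y\in V}\Big\{p_n^\e(y)\gamma\big(A_n^\e(y);x-y\big)\Big\}dx,
\qquad\lambda_n(V)=\sum_{\e\in\mathcal E}\lambda_n^\e(V).
\]
The next two theorems are the main results of the paper.

\begin{theo}\label{main}\textbf{(Sharp deviations where the density is bounded below)}\\
Assume (A1)--(A6) and $\inf_Uf>0$. Then
\[
\lim_{n\to\infty}\ \sup_{\emptyset\neq V\subset U}\left|\frac{P_n(V)}{1-e^{-\lambda_n(V)}}-1\right|=0 .
\]
In particular, $P_n(U)\to0$ if and only if $\lambda_n(U)\to0$, and in that case $P_n(U)\sim\lambda_n(U)$.
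\end{theo}

\begin{theo}\label{unb}\textbf{(Sharp deviations on an arbitrary set)}\\
Assume (A1)--(A6) and $F_U>0$.
\begin{enumerate}
\item If $\log n=O(b_n)$, then $P_n(U)\sim1-e^{-\lambda_n(U_\eta)}$ for every small enough $\eta>0$.
\item If $\log n=o(b_n)$, then $P_n(U)\sim\lambda_n(U_\eta)$ for every $\eta\in\,]0,F_U[$.
\end{enumerate}
\end{theo}

The integral can be evaluated when $f$ has a non-degenerate mode. The passage from the worst point to the whole space then costs a constant times $h_n^{-d}$.

\begin{cor}\label{mode}
Let $r=0$ and $\delta_n=\delta$, let (A1) and (A6) hold, and let $(h_n)$ vary regularly with exponent $-a$, $0<a<1/d$. Suppose that $f$ is $C^2$ with bounded first and second derivatives, that its maximum $F$ is attained only at $x_0$, and that $\mathsf H=-D^2f(x_0)$ is positive definite. Then
\[
\PP\big[\|f_n-f\|_\infty\ge\delta\big]\sim\frac1{h_n^d}\sum_{\e\in\mathcal E}
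\Big(\frac{F\theta_\e^2}{\psi(\theta_\e)}\Big)^{d/2}\Big(\frac{\det M(\theta_\e)}{\det\mathsf H}\Big)^{1/2}
\frac{\exp(-\inf_xJ_n^\e(x))}{|\theta_\e|\sqrt{2\pi nh_n^dF\psi''(\theta_\e)}},
\]
where $F\psi'(\theta_\e)=\e\delta$ and $M(\theta)=\int_0^1\!\int s^{a(d+2)}\nabla K\nabla K^Te^{\theta s^{ad}K}dz\,ds$.
\end{cor}

\paragraph{Comment}
If $p_n^\e$ and $A_n^\e$ were constant on $V$, then $\lambda_n^\e(V)/p_n^\e$ would be the Wills functional of a linear image of $V$ (see Vitale (1996)). It equals $1$ for a point and is asymptotically proportional to the volume for a regular domain. As is usual in sharp deviations for triangular arrays, the exponent $J_n^\e$ is the exact one-dimensional Legendre transform at time $n$. It includes the bias, and its first order approximation is in general only accurate to $o(b_n)$. Finally, the proofs apply unchanged to the Rosenblatt estimator, with $\rho_i=1$.

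\section{Proofs}

We write $h,t,b$ for $h_n,t_n,b_n$, often omit the index $n$ elsewhere, and set
\[
N=nh^d,\qquad \ell=h/\sqrt b,\qquad c_i=\rho_i^{d+r},\qquad g_{i,x}=c_iG\Big(\frac{x-X_i}{h_i}\Big),
\]
\[
Z(x)=\sum_{i=1}^n(g_{i,x}-\E g_{i,x}),\qquad L_x(\theta)=\log\E e^{\theta Z(x)},\qquad R_{x,\theta}=\theta Z(x)-L_x(\theta).
\]
All statements are for large $n$. The positive constants $c,C$ and the symbols $O,o,\sim,\asymp$ are uniform in the points and sets involved. We have
\[
Nh^r\big(\da f_n(x)-\da f(x)-\e\delta_n\big)=Z(x)-u^\e(x),
\]
where $u^\e$ is deterministic and, by (A5), $u^\e(x)\sim\e Nt$ on $U$. Hence $P_n(V)=\PP[E^+(V)\cup E^-(V)]$, with
\[
E^\e(V)=\Big\{\sup_{x\in V}\e\big(Z(x)-u^\e(x)\big)\ge0\Big\}.
\]
Since $c_i^2h_i^d/N=\rho_i^{d+2r}/n\le C/n$, we have
\begin{equation}\label{basic}
\begin{gathered}
\sum_i\E g_{i,x}^2\le CN,\qquad |g_{i,x}-g_{i,y}|\le C\Big(\frac{|x-y|}h\Big)^\beta,\\
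\sum_i\E(g_{i,x}-g_{i,y})^2\le CN\frac{|x-y|^2}{h^2}\quad\mbox{under (A6)}.
\end{gathered}
\end{equation}

A \emph{tilt} is a probability $\PP^H$ with density $e^H/\E e^H$, where $H$ is a constant plus a bounded number of terms $\theta Z(x)$ with $\theta=O(t)$. Under a tilt, the $X_i$ are independent, with densities between $cf$ and $Cf$. Thus tilting changes only by a bounded factor the mean of a non-negative function of one $X_i$, and the variance of a sum $\sum_iY_i(X_i)$.

Dependence between points is measured by
\[
\Gamma(x,y)=\frac1N\sum_i\big(\E|g_{i,x}g_{i,y}|+\E|g_{i,x}|\,\E|g_{i,y}|\big).
\]
We call $x$ and $y$ \emph{separated} if $|x-y|\ge bh$ and if $\Gamma(x',y')\le b^{-2}$ whenever $|x'-x|\le h$ and $|y'-y|\le h$. Two sets are separated if each point of one is separated from each point of the other.

The theorems rest on three propositions.

\begin{prop}\label{global}\textbf{(Upper bound on an arbitrary set)}\\
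Assume (A1)--(A5). If $V\subset U$, $\e=\pm$ and $\e\theta\asymp t$, then
\[
\PP[E^\e(V)]\le Cn^{1+d/\beta}\exp\big\{-N\big(|\theta|t-F_V\psi_n(\theta)\big)+o(b)\big\}.
\]
\end{prop}

\begin{prop}\label{local}\textbf{(Equivalent on small sets)}\\
Under the assumptions of Theorem \ref{main}, fix $T$ and $m\ge1$. For pairwise separated non-empty sets $V_1,\ldots,V_m\subset U$ of diameter at most $T\ell$, and signs $\e_j\in\mathcal E$,
\[
\PP\Big[\bigcap_{j=1}^mE^{\e_j}(V_j)\Big]\sim\prod_{j=1}^m\lambda^{\e_j}(V_j).
\]
\end{prop}

\begin{prop}\label{joint}\textbf{(Joint deviations)}\\
Under the assumptions of Theorem \ref{main}, fix $m\ge0$. Let $V,V',V_1,\ldots,V_m$ be non-empty subsets of $U$ of diameter at most $\sqrt d\,\ell$, pairwise separated except possibly for the pair $V,V'$. For signs in $\mathcal E$,
\[
\PP\Big[E^\e(V)\cap E^{\e'}(V')\cap\bigcap_{j=1}^mE^{\e_j}(V_j)\Big]
\le Ce^{-c\mathcal D}\sqrt{\lambda^\e(V)\lambda^{\e'}(V')}\prod_{j=1}^m\lambda^{\e_j}(V_j),
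\]
where $\mathcal D=\min\{b,\mathrm{dist}(V,V')^2/\ell^2\}$ if $\e=\e'$, and $\mathcal D=b$ otherwise.
\end{prop}

All three use the following lemma, in which $z_i=(x-X_i)/h_i$.

\begin{lemma}\label{cum}\textbf{(Cumulants and saddle points)}\\
Assume (A1)--(A5). Let $x\in\R^d$ and $\theta=O(t)$.
\begin{enumerate}
\item For $\Phi_1,\Phi_2$ in a compact subset of $L^2(\R^d)$ and $i\le n$, the difference
\[
h_i^{-d}\Cov^{\theta Z(x)}\big(\Phi_1(z_i),\Phi_2(z_i)\big)-f(x)\int\Phi_1\Phi_2e^{\theta c_iG}
\]
is bounded, and tends to zero uniformly as $i\to\infty$.
\item $L_x^{(j)}(\theta)=N\big(f(x)\psi_n^{(j)}(\theta)+o(t^{2-j})\big)$ for $j=0,1,2$.
\item Fix $\eta>0$ and $\e\in\mathcal E$. If $f(x)\ge\eta$, then $\theta^\e(x)$ exists, is unique, and $\e\theta^\e(x)\asymp t$. If $x\in U_\eta$, the equation $L_x'(\vt)=u^\e(x)$ has a solution $\vt=\vt^\e(x)\sim\theta^\e(x)$, and
\begin{equation}\label{J}
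J^\e(x)=\vt u^\e(x)-L_x(\vt)=N\big(|\theta^\e(x)|t-f(x)\psi_n(\theta^\e(x))\big)+o(b)\asymp b .
\end{equation}
\end{enumerate}
\end{lemma}

Section 3.1 contains the proof of the lemma, and Section 3.2 those of Proposition \ref{global} and Theorem \ref{logth}. Proposition \ref{local} and Theorem \ref{point} are established in Section 3.3, and Proposition \ref{joint} in Section 3.4. The uniform sharp results are deduced in Sections 3.5 and 3.6.

\subsection{Proof of Lemma \ref{cum}}

Both terms in Part 1 are bilinear forms bounded by $C\|\Phi_1\|_2\|\Phi_2\|_2$. It is therefore enough to consider two fixed bounded functions with compact support. The tilted density of $z_i$ is $h_i^df(x-h_iz)e^{\theta c_iG(z)}/(1+O(h_i^d))$. The product of the means is $O(h_i^{2d})$, and the uniform continuity of $f$ gives Part 1.

Taking $\Phi_1=\Phi_2=G$ and summing with the weights $c_i^2h_i^d/N\le C/n$ gives Part 2 for $j=2$. The cases $j=1,0$ follow by integration from $0$.

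By (A2), $\psi_n''\asymp1$ on every compact interval. If $\e G$ takes positive values, the indices $i\ge n/2$ even give $\psi_n''(\e\theta)\ge c\int_{\{\e G>0\}}G^2$ for all $\theta\ge0$. Otherwise $t\to0$, by the definition of $\mathcal E$. As $\psi_n'(0)=0$, in both cases $\theta^\e(x)$ exists and $\e\theta^\e(x)\asymp t$. By Part 2, for each fixed small $\tau>0$, the two numbers $L_x'((1\pm\tau)\theta^\e(x))-u^\e(x)$ have opposite signs. This gives $\vt\sim\theta^\e(x)$. Relation \eqref{J} follows from Part 2 and from $\theta\psi_n'(\theta)-\psi_n(\theta)\asymp\theta^2$. $\square$

\subsection{Proof of Proposition \ref{global} and Theorem \ref{logth}}

We bound the expected volume of an excursion set, which avoids covering $V$. By \eqref{basic}, $|Z(x)-Z(y)|\le1$ when $|x-y|\le\omega:=chn^{-1/\beta}$. Put $w=\inf_U\e u^\e-2$. Since $Nt=b/t\to\infty$, we have $w\sim Nt$. Let $\widetilde V$ be the $\omega$-neighbourhood of $V$. On $E^\e(V)$, the set $\{y\in\widetilde V;\ \e Z(y)\ge w\}$ contains a ball of radius $\omega$, so that
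\[
\PP[E^\e(V)]\le C\omega^{-d}\int_{\widetilde V}\PP[\e Z(y)\ge w]\,dy .
\]
The function $\chi$ is non-negative and increases on $\R_+$, and $Z(y)$ is centred. Hence
\[
\PP[\e Z(y)\ge w]\le\frac{\E\chi(\theta Z(y))}{\chi(|\theta|w)}=\frac{e^{L_y(\theta)}-1}{\chi(|\theta|w)}\le2L_y(\theta)\,e^{L_y(\theta)-|\theta|w}.
\]
On $\widetilde V$, Lemma \ref{cum} and (A3) give $L_y(\theta)\le NF_V\psi_n(\theta)+o(b)$. The remaining factor is integrable whatever the tails of $f$:
\[
\int_{\R^d}L_y(\theta)dy\le C\theta^2\sum_i\int_{\R^d}\E g_{i,y}^2\,dy=C\theta^2\|G\|_2^2\sum_ic_i^2h_i^d\le CN .
\]
Since $\omega^{-d}N\le Cn^{1+d/\beta}$, Proposition \ref{global} is proved.\\

We turn to Theorem \ref{logth}. If $F_U=0$, apply the proposition with $\theta=\pm At$ and $A$ arbitrarily large. Otherwise, choose $x_0\in\overline U$ with $f(x_0)=F_U$. For $\e\in\mathcal E$, the supremum in the theorem is attained at $\theta^\e=\theta^\e(x_0)$ and is of order $t^2$. The proposition with $\theta=\theta^\e$ gives the required upper bound on $\PP[E^\e(U)]$. If $\mathcal E=\{+\}$, the inequality $\chi(w)-\chi(-w)\ge w^3/3$ for $w\ge0$ gives
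\begin{equation}\label{skew}
\psi_n(\theta)-\psi_n(-\theta)\ge c\theta^3\qquad(\theta\ge0).
\end{equation}
The minimum is then attained at $\e=+$, and the choice $\theta=-\theta^+$ shows that $\PP[E^-(U)]$ obeys the same upper bound.

For the lower bound, let $\e\in\mathcal E$, take $x=x_n\in U$ tending to $x_0$, and put $\theta=(1+\tau)\theta^\e$ with $\tau\in\,]0,1[$ fixed. Under $\PP^{\theta Z(x)}$, the mean of $\e Z(x)/(Nt)$ lies in $[1+c\tau,1+C\tau]$ and its variance is $O(1/b)$. The event $\e u^\e(x)\le\e Z(x)\le Nt(1+2C\tau)$ thus has tilted probability at least $1/2$. Consequently
\[
P_n(U)\ge\tfrac12e^{L_x(\theta)-|\theta|Nt(1+2C\tau)}\ge\exp\big\{-N\big(|\theta^\e|t-F_U\psi_n(\theta^\e)\big)-C'\tau b-o(b)\big\},
\]
and we let $\tau\to0$. $\square$

\subsection{Proof of Proposition \ref{local} and Theorem \ref{point}}

In Sections 3.3--3.5, $\inf_Uf>0$. On compact intervals, $\psi_n''$ and $M_n$ are uniformly Lipschitz, and the eigenvalues of $M_n$ are $\asymp1$. By Lemma \ref{cum}, the eigenvalues of $\ell^2A^\e(x)=(\theta^\e(x)/t)^2f(x)M_n(\theta^\e(x))$ are therefore $\asymp1$ on $U$, and
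\begin{equation}\label{order}
\lambda^\e(V)\asymp b^{-1/2}\exp\big(-\inf\nolimits_VJ^\e\big)\qquad\mbox{if }\mathrm{diam}\,V\le T\ell .
\end{equation}
Three lemmas are needed. Let $\mathcal I$ be the set of all, of even, or of odd indices $i\le n$, and let $Z_{\mathcal I}$ be the corresponding part of the sum $Z$.

\begin{lemma}\label{char}
Fix $m$ and $A$, and let $\PP^H$ be a tilt. There is a constant $C_0$ with the following property. If $x_1,\ldots,x_m\in U$ have mutual distances at least $C_0h$, if $\zeta\in\R^m$ with $|\zeta|\le A$, and if $\mathcal Z=\sum_j\zeta_jZ_{\mathcal I}(x_j)$, then
\[
\Var^H(\mathcal Z)\ge cN|\zeta|^2\qquad\mbox{and}\qquad\big|\E^He^{\mathrm i(\mathcal Z+Y)}\big|\le Ce^{-cN|\zeta|^2}
\]
for every $Y=\sum_{i\in\mathcal I}Y_i(X_i)$ such that $|Y_i|\le1/2$ and $\Var^H(Y)\le A$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{char}}
Suppose that $|\zeta_1|$ is the largest coordinate, and let $z_i=(x_1-X_i)/h_i$. Choose a ball $B$ on which $G$ is not constant, so small that every $Ac_iG$ has oscillation at most $1/2$ on $B$. For a function $\Phi$ of $X_i$, set
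\[
v_i(\Phi)=\inf_{w\in\R}\E^H\big[(\Phi-w)^2;\,z_i\in B\big]\le\Var^H(\Phi).
\]
The map $\sqrt{v_i}$ is a seminorm. Let $n/2\le i\le n$. The density of $z_i$ is $\asymp h^d$ on $B$, so $v_i(g_{i,x_1})\ge ch^d$. Since $G$ vanishes at infinity, a large $C_0$ makes the $|g_{i,x_j}|$, $j\ge2$, as small as we wish on $\{z_i\in B\}$. Then $\Phi_i=\sum_j\zeta_jg_{i,x_j}$ satisfies $v_i(\Phi_i)\ge ch^d|\zeta|^2$, which gives the first bound.

Moreover, $\Phi_i+Y_i$ has oscillation at most $2$ on $\{z_i\in B\}$. Conditioning on this event, symmetrizing, and using $1-\cos w\ge cw^2$ for $|w|\le2$, we get
\[
|\E^He^{\mathrm i(\Phi_i+Y_i)}|\le1-cv_i(\Phi_i+Y_i)\le\exp\big\{-\tfrac c2v_i(\Phi_i)+c\Var^H(Y_i)\big\}.
\]
The product over $i\in\mathcal I$, $i\ge n/2$, gives the second bound. $\square$\\

Below, $\|\cdot\|$ and $\|\cdot\|_{\beta/2}$ are the supremum norm and the H\"older norm on $[-T,T]^d$.

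\begin{lemma}\label{osc}
Let $\PP^H$ be a tilt, $x\in\R^d$ and $\theta=O(t)$. Let $Y(s)$, $s\in[-T,T]^d$, be the variable $\theta(Z(x+\ell s)-Z(x))$ centred under $\PP^H$. Fix $p>0$ and put $\Xi(Y)=e^{p\|Y\|}+\|Y\|_{\beta/2}$. Then $\E^H\Xi(Y)\le C$.

Let also $W_j=\theta_jZ(x_j)+w_j$, $1\le j\le m$, where $|\theta_j|\asymp t$, $w_j\in\R$, and the $x_j\in U$ have mutual distances at least $bh$. For every unit cube $I\subset\R^m$,
\[
\E^H[\Xi(Y);\,W\in I]\le Cb^{-m/2}.
\]
\end{lemma}

\subsubsection*{Proof of Lemma \ref{osc}}
By \eqref{basic}, $(Y(s)-Y(s'))/|s-s'|^\beta$ is a sum of independent, centred, uniformly bounded variables, and its variance is bounded. Each of its exponential moments is therefore bounded. It follows that, for every $q$, the increments of $Y$ and of $e^{\pm pY}$ have $q$-th absolute moments at most $C|s-s'|^{\beta q}$. When $\beta q>2d$, Kolmogorov's continuity criterion turns such an estimate into a bound on the expected $\beta/2$-H\"older norm. As $Y(0)=0$, we obtain $\E^H\Xi(Y)\le C$.

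The same argument applies to the parts $Y^0,Y^1$ of $Y$ made of the even and of the odd indices, and $\Xi(Y)\le\Xi(2Y^0)+\Xi(2Y^1)$. Esseen's (1966) inequality states that a random vector of $\R^m$ with characteristic function $\phi$ falls in a given unit cube with probability at most $C_m\int_{|\omega|\le1}|\phi(\omega)|d\omega$. By Lemma \ref{char} for the odd indices, the conditional probability of $\{W\in I\}$ given the even observations is thus at most $Cb^{-m/2}$. Hence $\E^H[\Xi(2Y^0);W\in I]\le Cb^{-m/2}$, and the term in $Y^1$ is symmetric. $\square$\\

Let $\Omega$ be a number $\mu\ge0$ plus a bounded number of variables $\|Y\|$ as in Lemma \ref{osc}. H\"older's inequality and summation over unit cubes give, for fixed $p>0$,
\begin{equation}\label{dom}
\E^H\exp\Big(p\Omega-\frac12\sum_{j=1}^m|W_j|\Big)\le Ce^{p\mu}b^{-m/2}.
\end{equation}
We shall combine this with the fact that $W_j\ge-\Omega$ implies $-W_j\le2\Omega-|W_j|$.

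We say that a variable is \emph{attached to} $x$ if, up to an additive constant, it has the form $\theta'Z(x')+\theta''Z(x'')$, with $\theta',\theta''=O(t)$ and $x',x''$ within distance $h$ of $x$.

\begin{lemma}\label{dec}
Let $x,y$ be separated, $Y,Y'$ attached to $x$, $H'$ attached to $y$, and $\PP^H$ a tilt.
\begin{enumerate}
\item $\Cov^H(Y,H')=O(1/b)$. The mean of $Y$ and the covariance of $Y,Y'$ change by $O(1/b)$ when $\PP^H$ is replaced by $\PP^{H+H'}$.
\item If each term of $H$ is attached to a point separated from $y$, then
\[
\log\E e^{H+H'}=\log\E e^H+\log\E e^{H'}+O(1/b).
\]
\end{enumerate}
\end{lemma}

\subsubsection*{Proof of Lemma \ref{dec}}
Up to a constant, $Y$ is the sum of the bounded variables $Y_i=\theta'g_{i,x'}+\theta''g_{i,x''}$, and likewise for $Y'$ and $H'$. Let $\Phi_i$ be $Y_i$, $Y_i'$ or $Y_iY_i'$. By the definition of $\Gamma$, under any tilt,
\[
\sum_i|\Cov(\Phi_i,H_i')|\le Ct^2Nb^{-2}=C/b .
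\]
Part 1 follows, because $\frac d{dv}\E^{H+vH'}\Phi_i=\Cov^{H+vH'}(\Phi_i,H_i')$. The error in Part 2 equals $\int_0^1\!\int_0^1\Cov^{vH+v'H'}(H,H')\,dv\,dv'$, which is $O(1/b)$ by Part 1. $\square$

\subsubsection*{Proof of Proposition \ref{local}}
It suffices to show that every sequence of admissible sets and signs has a subsequence along which the equivalence holds. Choose $x_j\in V_j$ with $J^{\e_j}(x_j)\le\inf_{V_j}J^{\e_j}+1$. We may assume that the signs are constant and that $\ell^2A^{\e_j}(x_j)$ tends to a positive definite matrix $\Sigma_j$. With $\vt_j=\vt^{\e_j}(x_j)$, put
\begin{equation}\label{RWD}
R_j=R_{x_j,\vt_j},\qquad W_j=R_j-J^{\e_j}(x_j),\qquad D_j(s)=R_{x_j+\ell s,\vt_j}-R_j ,
\end{equation}
and let $H=\sum_jR_j$. Under $\PP^{R_j}$, the variable $W_j$ is centred, with variance $\sigma_j^2=\vt_j^2L_{x_j}''(\vt_j)\asymp b$.

\paragraph{Step 1: the Gaussian limit.}
Fix $j$, omit it from the notation, and work under $\PP^R$. By (A6),
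\[
G(\cdot+\ell s/h_i)-G=\rho_ib^{-1/2}\big(s^T\nabla G+o(1)\big)\quad\mbox{in }L^2,
\]
uniformly in $i\le n$ and $s$. Also $\int G\,\nabla G\,e^{vG}=0$ for all $v$, since the integrand is the gradient of a function in $W^{1,1}(\R^d)$. Part 1 of Lemma \ref{cum} therefore gives
\[
\Cov^R(D(s),D(s'))\to s^T\Sigma s',\qquad\Cov^R(W/\sigma,D(s))\to0 .
\]
The summands of $W/\sigma$ and of $D(s)$ tend to zero uniformly, so Lindeberg's theorem applies. Lemma \ref{osc} provides tightness and bounded exponential moments for $Y=D-\E^RD$. From $\E^Re^{D(s)}=1$ we get $\E^RD(s)=-\log\E^Re^{Y(s)}\to-s^T\Sigma s/2$, uniformly in $s$. Thus $(W/\sigma,D)$ converges in law, in $\R\times C([-T,T]^d)$, to a standard normal variable and an independent process
\[
D^\infty(s)=\xi^Ts-\tfrac12s^T\Sigma s,\qquad\xi\mbox{ centred Gaussian with covariance }\Sigma .
\]
By Lemma \ref{dec}, these means and covariances change by $o(1)$ under $\PP^H$, the covariances between different $j$ tend to zero, and $\E e^H\to1$. The same convergence therefore holds under $\PP^H$, jointly in $j$, with independent limits.

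\paragraph{Step 2: the levels.}
We again omit $j$, and also $\e$. For $y=x+\ell s\in V$, set
\[
\Delta(s)=J(y)-J(x)\ge-1,\qquad\widetilde\Delta(s)=\vt u(y)-L_y(\vt)-J(x).
\]
Then $\vt(Z(y)-u(y))=W+D(s)-\widetilde\Delta(s)$, so that
\[
E(V)=\{W\ge-\mathcal M(D)\},\qquad\mathcal M(D)=\sup_{s:\,x+\ell s\in V}\big(D(s)-\widetilde\Delta(s)\big).
\]
We claim that, uniformly in $s$,
\begin{equation}\label{levels}
\widetilde\Delta(s)=\Delta(s)+o(1+|\Delta(s)|).
\end{equation}
Let $\mathcal H_y(\theta)=\theta L_y'(\theta)-L_y(\theta)=\E[R_{y,\theta}e^{R_{y,\theta}}]$. By Step 1 and uniform integrability,
\[
\mathcal H_y(\vt)=J(x)+\E^R[We^{D(s)}]+\E^R[D(s)e^{D(s)}]=J(x)+o(\sqrt b).
\]
On the other hand, $\mathcal H_y(\vt(y))=J(y)$, and $|\mathcal H_y'(\theta)|=|\theta|L_y''(\theta)\asymp Nt$ between $\vt$ and $\vt(y)$. Taylor's formula for $L_y$ at $\vt(y)$ now gives
\[
0\le\Delta(s)-\widetilde\Delta(s)\le CN(\vt-\vt(y))^2\le Cb^{-1}\big(\Delta(s)+o(\sqrt b)\big)^2 .
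\]
Since $f(y)-f(x)\to0$, we have $\theta^\e(y)\sim\theta^\e(x)$, and $\Delta(s)=o(b)$ by \eqref{J}. This proves \eqref{levels}. In particular $\widetilde\Delta\ge-2$, so
\begin{equation}\label{incl}
E(V)\subset\big\{W\ge-2-\sup\nolimits_sD(s)\big\}.
\end{equation}
As the sequence of sets was arbitrary, \eqref{incl} holds for all admissible $V$ and $x$ once $n$ is large.

\paragraph{Step 3: a local limit theorem.}
We use test functions as in Breiman (1968, Chapter 10). Put $\bar\sigma=\prod_j(\sqrt{2\pi}\,\sigma_j)$. Let $\varphi$ be continuous and integrable on $\R^m$, with compactly supported Fourier transform $\hat\varphi$. Let $Y$ be a fixed finite linear combination of values of the $D_j$, and $Y^\infty$ its limit in law. By Fourier inversion,
\begin{align*}
\bar\sigma\,\E^H[\varphi(W)e^{\mathrm iY}]
&=(2\pi)^{-m/2}\int\hat\varphi\Big(\frac{\omega_1}{\sigma_1},\ldots,\frac{\omega_m}{\sigma_m}\Big)\E^He^{\mathrm i\sum_j\omega_jW_j/\sigma_j+\mathrm iY}d\omega\\
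&\longrightarrow\E e^{\mathrm iY^\infty}\int\varphi(w)dw .
\end{align*}
Indeed, the integrand converges by Step 1, and it is bounded by $Ce^{-c|\omega|^2}$ by Lemma \ref{char}.

Apply this to $\varphi(w)=\varphi_0(w)e^{\mathrm i\zeta^Tw}$, where $\varphi_0(w)=\prod_jw_j^{-2}(\sin^2w_j+\sin^2\pi w_j)$, extended by continuity, is everywhere positive. The finite measures $\bar\sigma\varphi_0(w)\PP^H[W\in dw,\,(D_j)\in\cdot\,]$ are tight by Lemma \ref{osc}. They therefore converge weakly to the product of $\varphi_0(w)dw$ and the law of $(D_j^\infty)$.

\paragraph{Step 4: conclusion.}
The change of measure gives
\[
\PP\Big[\bigcap_jE^{\e_j}(V_j)\Big]\sim e^{-\sum_jJ^{\e_j}(x_j)}\,\mathcal K,\qquad
\mathcal K=\E^H\big[e^{-\sum_jW_j};\ W_j\ge-\mathcal M_j(D_j)\mbox{ for all }j\big].
\]
The functionals $\mathcal M_j$ depend on $n$, but they are $1$-Lipschitz on a separable space and $0\le\mathcal M_j(0)\le2$. Along a subsequence, they converge uniformly on compact sets to functionals $\mathcal M_j^\infty$.

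By \eqref{dom} and \eqref{incl}, the region $\sum_j|W_j|>A$ contributes at most $Ce^{-A/2}$ to $\bar\sigma\mathcal K$. On the complementary region, $e^{-\sum_jw_j}/\varphi_0(w)$ is bounded, and the boundary of the limiting event is null for the limit measure of Step 3. Letting $n$ and then $A$ tend to infinity, we obtain
\[
\bar\sigma\mathcal K\longrightarrow\prod_j\E\exp\mathcal M_j^\infty(D_j^\infty).
\]
Since $\Delta(0)=\widetilde\Delta(0)=0$, relation \eqref{levels} shows that $\mathcal M^\infty$ is also the pointwise limit of the functionals defined with $\Delta$ in place of $\widetilde\Delta$. Write $\xi=\Sigma w$, where $w$ has density $\gamma(\Sigma;\cdot)$. By dominated convergence, each factor above is the limit of
\[
\E\sup_se^{D^\infty(s)-\Delta(s)}=\int_{\R^d}\sup_s\big\{e^{-\Delta(s)}\gamma(\Sigma;w-s)\big\}dw\ \in[1,C].
\]
Uniformly in $y=x+\ell s\in V$, we have $\ell^2A^\e(y)\to\Sigma$ and $p^\e(y)\sim e^{-J(x)-\Delta(s)}/(\sqrt{2\pi}\,\sigma)$. After the change of variable $w\mapsto x+\ell w$, the last integral multiplied by $e^{-J(x)}/(\sqrt{2\pi}\,\sigma)$ is thus equivalent to $\lambda^\e(V)$. $\square$\\

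Theorem \ref{point} is the case $m=1$, $T=0$. Then $D\equiv0$, and (A6) is not used.

\subsection{Proof of Proposition \ref{joint}}

\begin{lemma}\label{var}
Let $x,y\in U$ and $|\theta|\asymp|\theta'|\asymp t$. The variance of $\theta Z(x)-\theta'Z(y)$ is at least $c\min\{b,|x-y|^2/\ell^2\}$ if $\theta\theta'>0$, and at least $cb$ if $\theta\theta'<0$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{var}}
Lemma \ref{char} covers the case $|x-y|\ge C_0h$. Otherwise, for $n/2\le i\le n$, the vector $z=(y-x)/h_i$ stays in a fixed ball. Write $G_z=G(\cdot+z)$. The functions
\[
G+G_z\qquad\mbox{and}\qquad\frac{G_z-G}{|z|}=\int_0^1\frac{z^T}{|z|}\nabla G(\cdot+sz)\,ds
\]
are orthogonal. They stay in a compact subset of $L^2\setminus\{0\}$, because translations are continuous in $L^2$ and $G$ is neither periodic nor constant along a direction. Their linear combinations of norm one thus stay in a compact set. We may therefore apply Part 1 of Lemma \ref{cum}, without tilting, to the normalization of $\theta G-\theta'G_z$ when this function is not zero. We get
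\[
\Var(\theta g_{i,x}-\theta'g_{i,y})\ge ch^d\|\theta G-\theta'G_z\|_2^2\ge ch^d|\theta\theta'|\,\|G-\mathrm{sign}(\theta\theta')G_z\|_2^2 .
\]
The last norm is at least $c|z|$ if $\theta\theta'>0$, and at least $c$ otherwise. It remains to sum over $i$. $\square$

\subsubsection*{Proof of Proposition \ref{joint}}
Define $(R,W,D)$, $(R',W',D')$ and $(R_j,W_j,D_j)$ for the given sets as in \eqref{RWD}, and let $J,J',J_j$ be the exponents at the chosen points. Put $\nu=\Var(R'-R)$. Lemma \ref{var} gives $\nu\ge c\mathcal D$.

The function $v\mapsto\log\E e^{R+v(R'-R)}$ vanishes at $0$ and $1$, and its second derivative on $[0,1]$ is at least $c\nu$. Its value at $1/2$ is thus at most $-c\nu/8$. By Lemma \ref{dec},
\[
\E e^H\le Ce^{-c\nu},\qquad\mbox{where }H=\tfrac12(R+R')+\sum_jR_j .
\]
Jensen's inequality gives $\E^RD(s)\le0$, and $D(s)$ has bounded variance under every tilt. Hence
\[
\E^{(R+R')/2}D(s)\le\int_0^{1/2}\Cov^{R+v(R'-R)}\big(D(s),R'-R\big)dv\le C\sqrt\nu ,
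\]
and similarly for $D'$. By Lemma \ref{dec} and $\E^{R_j}D_j(s)\le0$, the means of $D$, $D'$ and the $D_j$ under $\PP^H$ are all at most $C(1+\sqrt\nu)$.

In view of \eqref{incl}, the event under study forces $W$, $W'$ and all the $W_j$ to be at least $-\Omega$, with $\Omega$ as in \eqref{dom} and $\mu=C(1+\sqrt\nu)$. Its probability is consequently at most
\[
\E e^H\;e^{-(J+J')/2-\sum_jJ_j}\;\E^H\exp\Big(C\Omega-\frac12|W|-\frac12\sum_j|W_j|\Big).
\]
By \eqref{dom} in dimension $m+1$, the last expectation is at most $Ce^{C\sqrt\nu}b^{-(m+1)/2}$. We conclude with \eqref{order} and $e^{-c\nu+C\sqrt\nu}\le Ce^{-c\nu/2}$. $\square$

\subsection{Proof of Theorem \ref{main}}

Divide $\R^d$ into the cells $Q_k=\ell(k+[0,1[^d)$, $k\in\mathbb Z^d$.

\begin{lemma}\label{count}
Each cell is separated from all but at most $Cb^{5d+2}$ cells.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{count}}
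The condition on distances excludes $O(b^{3d/2})$ cells. By \eqref{basic} and the Cauchy--Schwarz inequality, $\Gamma$ is Lipschitz with constant $C/h$. Moreover,
\[
\int\Gamma(x,y)dy\le\frac CN\sum_i(c_ih_i^d)^2\le Ch^d .
\]
Let $Q^*$ be the $2h$-neighbourhood of a cell $Q$. If the condition on $\Gamma$ fails for $Q,Q'$, then $\Gamma\ge b^{-2}/2$ on a product of two balls of radius $chb^{-2}$ inside $Q^*\times Q'^*$. The integral of $\Gamma$ over $Q^*\times Q'^*$ is then at least $ch^{2d}b^{-4d-2}$. Each point belongs to $O(b^{d/2})$ sets $Q'^*$, so the sum of these integrals over $Q'$ is $O(b^{d/2}h^{2d})$. $\square$\\

Take any sequence of non-empty sets $V\subset U$. A \emph{site} is a pair $\sa=(k,\e)$ with $V\cap Q_k\ne\emptyset$ and $\e\in\mathcal E$. There are finitely many sites, since $U$ is bounded. Put
\[
E_\sa=E^\e(V\cap Q_k),\qquad\lambda_\sa=\lambda^\e(V\cap Q_k),\qquad S=\sum_\sa\lambda_\sa,\qquad\lambda=\lambda_n(V).
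\]
By \eqref{J} and \eqref{order}, $\max_\sa\lambda_\sa\le e^{-cb}$. The integrand $\phi_\sa$ in the definition of $\lambda_\sa$ satisfies
\begin{equation}\label{phi}
c\lambda_\sa\ell^{-d}\mathbf 1_{Q_k}(x)\le\phi_\sa(x)\le C\lambda_\sa\ell^{-d}e^{-c|x/\ell-k|^2},
\end{equation}
so $\lambda\asymp S$. Passing to subsequences, we may assume that $S$ is bounded or tends to infinity.

\subsubsection{First case: $S$ is bounded}

\paragraph{The omitted sign.}
Suppose that $\mathcal E=\{+\}$. For a site $\sa=(k,+)$, take $x\in V\cap Q_k$ and $\theta=\theta^+(x)\asymp1$. On $E^-(V\cap Q_k)$, Lemma \ref{cum} and \eqref{skew} give
\[
\sup_{y\in Q_k}R_{y,-\theta}\ge N\big(\theta t-f(x)\psi_n(-\theta)\big)-o(b)\ge J^+(x)+cb .
\]
Under the tilt by $R_{x,-\theta}$, the variables $R_{y,-\theta}-R_{x,-\theta}$ have non-positive means. Lemma \ref{osc} thus yields $\E\sup_{y\in Q_k}e^{R_{y,-\theta}}\le C$. By Markov's inequality and \eqref{order}, $\PP[E^-(V\cap Q_k)]=o(\lambda_\sa)$. Whatever $\mathcal E$, we therefore have $P_n(V)=\PP[\bigcup_\sa E_\sa]+o(S)$.

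\paragraph{Blocks.}
Fix an integer $\kappa\ge2$. From now on, the $o$ terms and $C_\kappa$ may depend on $\kappa$, and the other constants do not. Given $v\in\{0,\ldots,\kappa^2-1\}^d$, discard the sites for which some coordinate of $k-v$ lies in $\{0,\ldots,\kappa-1\}$ modulo $\kappa^2$. Each site is discarded for a proportion at most $d/\kappa$ of the $v$. We can thus choose $v$ so that the discarded $\lambda_\sa$ have sum at most $dS/\kappa$.

The remaining sites lie in cubes of side $(\kappa^2-\kappa)\ell$, at distance at least $\kappa\ell$ from each other. A \emph{block} $\sB$ consists of the sites of one sign $\e$ in one such cube. Let $V_\sB$ be the part of $V$ in that cube, $E_\sB=E^\e(V_\sB)$, $\lambda_\sB=\lambda^\e(V_\sB)$ and $\Lambda=\sum_\sB\lambda_\sB$. Proposition \ref{local}, applied to the discarded sites, gives
\begin{equation}\label{blocks}
P_n(V)=\PP\Big[\bigcup_\sB E_\sB\Big]+O(S/\kappa)+o(S).
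\end{equation}
Clearly $\lambda\le\Lambda+dS/\kappa$. Conversely, non-negative numbers satisfy $\sum_jw_j-\max_jw_j\le\sum_{j\ne j'}\sqrt{w_jw_{j'}}$. Summing over pairs of sites of the same sign in different blocks, and using \eqref{phi} and $2\sqrt{\lambda_\sa\lambda_{\sa'}}\le\lambda_\sa+\lambda_{\sa'}$, we get
\[
\Lambda-\lambda\le\sum_{\sa,\sa'}\int\sqrt{\phi_\sa\phi_{\sa'}}\le CS\sum_{|k|>\kappa}e^{-c|k|^2}.
\]
Hence $\Lambda=\lambda+O(S/\kappa)$.

\paragraph{Factorial moments.}
Call two blocks \emph{neighbours} if their sets $V_\sB$ are not separated. By Lemma \ref{count}, a block has at most $C_\kappa b^{5d+2}$ neighbours. Say that $\sB$ occurs if $E_\sB$ does. Order the blocks, and let $\mathcal N$ count those which occur while none of their earlier neighbours does. The counted blocks are pairwise separated, and $\{\mathcal N\ge1\}=\bigcup_\sB E_\sB$.

Fix $m\ge1$. Let $\mathcal N_m$ be the number of ordered $m$-tuples of pairwise separated occurring blocks, so that $\mathcal N_m\ge(\mathcal N)_m:=\mathcal N(\mathcal N-1)\cdots(\mathcal N-m+1)$. Call a tuple \emph{crowded} if two of its entries have a common neighbour. Every tuple which is not pairwise separated is crowded. For $m\ge2$, the sum of $\prod_j\lambda_{\sB_j}$ over crowded tuples is at most $C_\kappa b^{10d+4}e^{-cb}S^{m-1}=o(S)$. By Proposition \ref{local},
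\[
\E\mathcal N_m=\Lambda^m+o(S),
\]
and crowded tuples contribute $o(S)$ to this mean.

Consider a tuple that is not crowded and is counted in $\mathcal N_m$ but not in $(\mathcal N)_m$. One of its entries has an occurring neighbour other than itself, and this neighbour is separated from the other entries. Split these $m+1$ blocks into sites and apply Proposition \ref{joint}. The expected number of such tuples is at most
\[
CS^{m-1}\sum_{\sa,\sa'}\sqrt{\lambda_\sa\lambda_{\sa'}}\,e^{-c\mathcal D}
\le CS^m\Big(\sum_{|k|>\kappa}e^{-c|k|^2}+C_\kappa b^{5d+2}e^{-cb}\Big),
\]
where $\sa,\sa'$ run over sites in distinct neighbouring blocks. We conclude that
\[
\E(\mathcal N)_m=\lambda^m+O(S/\kappa)+o(S).
\]
By Bonferroni's inequalities, $\PP[\mathcal N\ge1]$ differs from $\sum_{j=1}^{m-1}(-1)^{j-1}\E(\mathcal N)_j/j!$ by at most $\E(\mathcal N)_m/m!$. Together with \eqref{blocks} and $\lambda\le S$, this gives
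\[
\big|P_n(V)-(1-e^{-\lambda})\big|\le2S^m/m!+C_mS/\kappa+o(S).
\]
Divide by $S\asymp1-e^{-\lambda}$, and let $n$, then $\kappa$, then $m$ tend to infinity. The result follows.

\subsubsection{Second case: $S\to\infty$}

Here $\lambda\to\infty$, and we must show that $P_n(V)\to1$. Fix $A>0$. Since $\max_\sa\lambda_\sa\to0$, there is a union $V'$ of sets $V\cap Q_k$ whose sum $S$ tends to $A$. The first case gives $\liminf P_n(V)\ge\liminf P_n(V')\ge1-e^{-cA}$, and $A$ is arbitrary. $\square$

\subsection{Proof of Theorem \ref{unb} and Corollary \ref{mode}}

In view of Theorem \ref{main}, we have to show that $P_n(U\setminus U_\eta)=o(P_n(U_\eta))$.

For Part 1, fix $x\in U$ with $f(x)>0$. By Theorem \ref{point} and \eqref{J}, there is $C_1$ such that $P_n(U_\eta)\ge e^{-C_1b}$ for all $\eta\le f(x)$. Also $n^{1+d/\beta}\le e^{C_2b}$ for some $C_2$. Take $\theta=\pm(C_1+C_2+2)t$, and then $\eta$ so small that $\eta N\psi_n(\theta)\le b$. Proposition \ref{global} gives $P_n(U\setminus U_\eta)\le e^{-(C_1+1)b+o(b)}$, as required.

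For Part 2, apply Proposition \ref{global} to $U\setminus U_\eta$, with the values of $\theta$ used for the upper bound in Theorem \ref{logth}. Compared with that bound, the exponent decreases by at least $(F_U-\eta)N\psi_n(\theta)\ge cb$. Theorem \ref{logth} for $U_\eta$ then shows that $P_n(U\setminus U_\eta)\le e^{-cb+o(b)}P_n(U_\eta)$, and also that $P_n(U_\eta)\to0$. This proves Theorem \ref{unb}.\\

In the setting of Corollary \ref{mode}, Part 2 applies with $U=\R^d$. We have
\[
\frac1N\log\E e^{\theta N(f_n(x)-f(x))}=\frac1N\sum_i\log\Big(1+h_i^d\int\big(e^{\theta\rho_i^dK(z)}-1\big)f(x-h_iz)dz\Big)-\theta f(x).
\]
For bounded $\theta$, the term added to $1$ is $O(h^d)$, and so are its derivatives of order at most two in $(x,\theta)$. Expanding the logarithm, we see that the whole expression tends to $f(x)\psi(\theta)$ in $C^2$ on compact sets. By the implicit function theorem, $J_n^\e/N$ converges in $C^2$ near $x_0$ to $x\mapsto\sup_\theta\{\e\theta\delta-f(x)\psi(\theta)\}$. At $x_0$, this limit has gradient zero and Hessian $\psi(\theta_\e)\mathsf H$.

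On a small ball $B$ around $x_0$, the function $J_n^\e/N$ is therefore uniformly strongly convex, with a minimizer $x_n\to x_0$. Locally uniformly in $w$,
\[
J_n^\e(x_n+w/\sqrt N)-J_n^\e(x_n)\longrightarrow\tfrac12\psi(\theta_\e)\,w^T\mathsf Hw,
\]
and the left-hand side is at least $c|w|^2$ as long as the argument lies in $B$. Choose $\eta<F$ with $U_\eta\subset B$. By Lemma \ref{cum}, $J_n^\e\ge N(\e\theta_\e\delta-\eta\psi(\theta_\e))-o(N)$ outside $U_\eta$, so $x_n$ is a global minimizer.

In $\lambda^\e(U_\eta)$, put $x=x_n+w/\sqrt N$ and $y=x_n+w'/\sqrt N$, and divide the integrand by $p^\e(x_n)\gamma(A^\e(x_n);0)$. The exponential in the Gaussian factor is at most $e^{-c|w-w'|^2/h^2}$, and it equals $1$ at $w'=w$. The normalized integrand is thus bounded by $Ce^{-c|w|^2}$ and tends to $e^{-\psi(\theta_\e)w^T\mathsf Hw/2}$. By dominated convergence,
\[
\lambda^\e(U_\eta)\sim p^\e(x_n)\Big(\frac{\det A^\e(x_n)}{\det(N\psi(\theta_\e)\mathsf H)}\Big)^{1/2}.
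\]
Since $h^2A^\e(x_n)/N\to\theta_\e^2FM(\theta_\e)$, this is the stated formula. $\square$

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Aza\"{\i}s, J.-M. and Wschebor, M. (2011). The tail of the maximum of smooth Gaussian fields on fractal sets. arXiv:1109.3895.
\item Bahadur, R.R. and Rao, R.R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31.
\item Bickel, P.J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1.
\item Breiman, L. (1968). \emph{Probability}. Addison-Wesley.
\item Chaganty, N.R. and Sethuraman, J. (1993). Strong large deviation and local limit theorems. \emph{Ann. Probab.} 21.
\item Chan, H.P. (2009). Maxima of moving sums in a Poisson random field. \emph{Adv. Appl. Probab.} 41; arXiv:0708.2764.
\item Chan, H.P. and Lai, T.L. (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. \emph{Ann. Probab.} 34.
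\item Esseen, C.G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5.
\item Gao, F. (2003). Moderate deviations and large deviations for kernel density estimators. \emph{J. Theoret. Probab.} 16.
\item Joutard, C. (2006). Sharp large deviations in nonparametric estimation. \emph{J. Nonparametr. Stat.} 18.
\item Louani, D. (1998). Large deviations limit theorems for the kernel density estimator. \emph{Scand. J. Statist.} 25.
\item Mokkadem, A., Pelletier, M. and Thiam, B. (2006). Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. arXiv:math/0601429.
\item Mokkadem, A., Pelletier, M. and Worms, J. (2005). Large and moderate deviations principles for kernel estimation of a multivariate density and its partial derivatives. \emph{Aust. N. Z. J. Stat.} 47.
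\item Nardi, Y., Siegmund, D. and Yakir, B. (2008). The distribution of maxima of approximately Gaussian random fields. \emph{Ann. Statist.} 36.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145.
\item Rabinowitz, D. and Siegmund, D. (1997). The approximate distribution of the maximum of a smoothed Poisson random field. \emph{Statist. Sinica} 7.
\item Slaoui, Y. (2013). Large and moderate deviation principles for recursive kernel density estimators defined by stochastic approximation method. arXiv:1301.6392.
\item Vitale, R.A. (1996). The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24.
\item Wolverton, C.T. and Wagner, T.J. (1969). Asymptotically optimal discriminant functions for pattern classification. \emph{IEEE Trans. Inform. Theory} 15.
\item Yamato, H. (1971). Sequential estimation of a continuous probability density function and mode. \emph{Bull. Math. Statist.} 14.
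\end{description}}

\end{document}
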